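\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[margin=1.5in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\begin{document}

\title{A Short Proof that Deciding the Existence of a Necessarily JR Committee is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Necessary JR}
\institute{}
\maketitle

\begin{abstract}
We consider approval-based committee voting with uncertain ballots. Aziz,
Kagita, Rastegari and Suzuki proved that, in each of four uncertainty models,
it is NP-complete to decide whether some committee satisfies justified
representation (JR) with probability one. We give a short proof of their
theorem. One direct reduction from Vertex Cover handles all four models,
including the Joint Probability model with only two approval profiles. The
same reduction shows that the corresponding problems for proportional and
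extended justified representation are NP-hard.
\keywords{Approval preferences, Committee voting, Justified representation,
Uncertain preferences}
\end{abstract}

\section{Introduction}

Choosing a few candidates to represent many voters is a basic task of
collective decision making. In \emph{approval-based committee (ABC) voting},
each voter names the candidates she accepts, and $k$ candidates are
elected~\cite{LS23}. A standard fairness requirement is \emph{justified
representation (JR)}: if at least a $1/k$ fraction of the voters agree on some
candidate, then one of them must approve a committee member.

When the ballots are known, a JR committee exists and is easy to
find~\cite{ABC17}. When only their distribution is known, one would like a
committee that satisfies JR whichever ballots are realized. Aziz, Kagita,
Rastegari and Suzuki~\cite{AKRS24} call the problem of deciding whether such a
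committee exists \textsc{ExistsNecJR}. They show that it is NP-complete in the
\emph{Joint Probability}, \emph{Lottery}, \emph{Candidate-Probability} and
\emph{Three-Valued Approval (3VA)} models. It follows that \textsc{MaxJR}, the
problem of finding a committee most likely to satisfy JR, is NP-hard.

\paragraph{Contributions}
We prove this theorem in full with a single reduction. The edges of a graph
become voters who approve their two endpoints, and there is one seat per
voter. We then add voters who are each undecided between two candidates of
their own. Such a voter brings one seat and uses up two, so adding enough of
them leaves exactly the budget of the Vertex Cover instance for the graph.

The proof in~\cite{AKRS24} first shows hardness of an intermediate problem,
\textsc{SizeJR}. It then doubles the electorate and the committee, using four
constructions: one for Candidate-Probability and 3VA (with a separate forcing
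lemma), one for Lottery, and two for Joint Probability. Our proof needs no
intermediate problem, and one correctness argument covers all these cases. We
also prove membership in NP directly, so the only outside result that the
proof uses is the NP-hardness of Vertex Cover. As a by-product, we obtain
NP-hardness for the stronger axioms PJR and EJR. Table~\ref{tab:summary} lists
the statements.

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}l@{\qquad}l@{\qquad}l@{}}
\toprule
\textbf{Problem} & \textbf{In \cite{AKRS24}} & \textbf{Here}\\
\midrule
\textsc{ExistsNecJR}, four models & NP-c (T.~3, C.~1, T.~4) & NP-c (T.~\ref{thm:main})\\
\textsc{ExistsNecJR}, two profiles & NP-c (T.~5) & NP-c (T.~\ref{thm:main})\\
\textsc{MaxJR}, four models & NP-h (C.~3) & NP-h (C.~\ref{cor:max})\\
\textsc{ExistsNecPJR/EJR}, four models & coNP-h (T.~11, T.~12) & NP-h (C.~\ref{cor:ejr})\\
\bottomrule
\end{tabular}
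\medskip
\caption{Overview. Every hardness result in the last column comes from the
same reduction. ``Two profiles'' refers to the Joint Probability model.}
\label{tab:summary}
\end{table}

\section{Related Work}

JR and EJR are due to Aziz et al.~\cite{ABC17}, and PJR to
S\'anchez-Fern\'andez et al.~\cite{SEL17}. Imber et al.~\cite{IIBK22} study
incomplete ballots, including the 3VA model, and show how to test in
polynomial time whether a given committee necessarily satisfies JR. Aziz et
al.~\cite{AGKRS25} study social welfare under uncertain approvals.

The closest work is~\cite{AKRS24}, the only earlier proof of the theorem that
we know of. We take two ideas from it: setting $k=n$ turns JR into a covering
condition, and uncertain voters can force dummy candidates into the committee.
The first also appears in Elkind et al.~\cite{EFI21}, who observe that for
$k=n$ finding a smallest set of candidates that meets the JR condition is
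equivalent to Set Cover. Becker and Frank~\cite{BF25} reduce from Vertex Cover
to a different existence problem, JR with a lowered quota and certain ballots.
Our contribution is the padding by voters with two private candidates, which
works in every model at once. Our membership argument adapts the counting test
for JR from~\cite{ABC17}; tests for uncertain ballots appear
in~\cite{IIBK22,AKRS24}.

\section{Preliminaries}

We follow the definitions of~\cite{AKRS24} and write $[t]=\{1,\dots,t\}$.
There is a set $V$ of $n$ voters, a set $C$ of candidates, and a positive
integer $k\le |C|$. A \emph{committee} is a set $W\subseteq C$ with $|W|=k$.
An \emph{approval profile} gives each voter $i$ a possibly empty
\emph{approval set} $A_i\subseteq C$. For a positive integer $\ell$, a group
$V'\subseteq V$ is \emph{$\ell$-cohesive} if $|V'|\ge \ell n/k$ and
$|\bigcap_{i\in V'}A_i|\ge\ell$.

\begin{definition}[JR]
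A committee $W$ satisfies \emph{JR} if every $1$-cohesive group contains a
voter $i$ with $A_i\cap W\neq\emptyset$.
\end{definition}

\begin{definition}[PJR and EJR]
A committee $W$ satisfies \emph{PJR} if $|W\cap\bigcup_{i\in V'}A_i|\ge\ell$
for all $\ell$ and all $\ell$-cohesive groups $V'$. It satisfies \emph{EJR}
if, for all $\ell$, every $\ell$-cohesive group contains a voter $i$ with
$|A_i\cap W|\ge\ell$.
\end{definition}

\subsection{Uncertain Preference Models}

The profile is random, and its distribution is given in one of four ways, with
rational probabilities.
\begin{enumerate}
\item \textbf{Joint Probability model:} The input lists profiles together with
their probabilities.
\item \textbf{Lottery model:} For each voter, the input lists approval sets
together with their probabilities. Voters draw their sets independently.
\item \textbf{Candidate-Probability model:} The input gives the probability
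$p_{i,c}$ of the event $c\in A_i$ for all $i$ and $c$. These events are
independent.
\item \textbf{3VA model:} This is the special case of the previous model with
all $p_{i,c}\in\{0,\frac12,1\}$.
\end{enumerate}
A profile, or an approval set of a voter, is \emph{plausible} if it occurs
with positive probability.

\subsection{Computational Problems}

A committee is \emph{necessarily JR} if it satisfies JR with probability one,
that is, in every plausible profile. Given $V$, $C$, $k$ and the distribution,
\begin{itemize}
\item \textsc{IsNecJR} asks whether a given committee is necessarily JR;
\item \textsc{ExistsNecJR} asks whether some committee is necessarily JR;
\item \textsc{MaxJR} asks for a committee that maximizes the probability of
satisfying JR.
\end{itemize}
\textsc{ExistsNecPJR} and \textsc{ExistsNecEJR} are defined analogously.

We reduce from \textsc{VertexCover}, which is NP-complete~\cite{Karp72}: given
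a simple graph $G=(U,E)$ and a positive integer $r$, is there a set of at most
$r$ vertices that meets every edge? The answer is trivially yes if $r\ge|U|$
or $r\ge|E|$. We may therefore assume that $r<\min\{|U|,|E|\}$ and, since
supersets of covers are covers, ask for a cover of size exactly $r$.

\section{Necessary JR}

We first verify a given committee, and then prove the main theorem.

\begin{lemma}\label{lem:test}
\textsc{IsNecJR} is in P for all four models.
\end{lemma}
\begin{proof}
Fix $W$, and say that an approval set \emph{demands} $c$ if it contains $c$
and is disjoint from $W$. By definition, $W$ violates JR in a profile iff some
candidate is demanded by the sets of at least $n/k$ voters. In the Joint
Probability model, we check this for each plausible profile in the list.

In the other models the voters are independent, so any choice of one plausible
set per voter is a plausible profile. Hence $W$ fails to be necessarily JR
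iff, for some $c$, at least $n/k$ voters have a plausible set that demands
$c$. In the Lottery model we find these voters by scanning their
lists.\footnote{The same set must both contain $c$ and avoid $W$. The test as
worded in~\cite[Theorem~2]{AKRS24} allows two different sets, and needs this
small correction.} In the Candidate-Probability and 3VA models, voter $i$ has
a plausible set containing $c$ iff $p_{i,c}>0$. The least such set is then
$\{c\}\cup\{d: p_{i,d}=1\}$, and it suffices to check whether this set is
disjoint from $W$.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
\textsc{ExistsNecJR} is NP-complete for the Joint Probability, Lottery,
Candidate-Probability and 3VA models. This holds even if $k=n$, every
plausible approval set has at most two candidates, and, in the Joint
Probability model, there are only two plausible profiles.
\end{theorem}
\begin{proof}
The problem is in NP by Lemma~\ref{lem:test}.

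For hardness, take an instance $(G=(U,E),r)$ of \textsc{VertexCover} and let
$t=|E|-r\ge1$. The candidates are the vertices in $U$ and a set
$D=\{a_1,b_1,\dots,a_t,b_t\}$ of $2t$ new candidates. Each edge is a voter who
approves exactly its two endpoints, with certainty. There are $t$ further
voters, and voter $j\in[t]$ is undecided between $a_j$ and $b_j$:
\begin{itemize}
\item \emph{Joint Probability:} either every $j$ has approval set $\{a_j\}$,
or every $j$ has approval set $\{b_j\}$, with any positive probabilities
summing to one.
\item \emph{Lottery:} $j$ has approval set $\{a_j\}$ or $\{b_j\}$, each with
probability $\frac12$.
\item \emph{3VA, hence also Candidate-Probability:}
$p_{j,a_j}=p_{j,b_j}=\frac12$, and $p_{j,c}=0$ for all other $c$.
\end{itemize}
We set
\[
k=n=|E|+t=r+|D|.
\]
Then $k<|U|+|D|=|C|$, and the construction takes polynomial time.

As $n/k=1$, every voter with a nonempty approval set is a $1$-cohesive group
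on her own, and every $1$-cohesive group consists of such voters. So $W$ is
necessarily JR iff it meets every nonempty plausible approval set. In each
model, these sets include all edges of $G$ and all singletons of $D$, and any
other one is a subset of $D$. Therefore
\[
W\text{ is necessarily JR}
\iff
D\subseteq W\text{ and }W\setminus D\text{ is a vertex cover of }G.
\]
Since $k-|D|=r$, such a committee exists iff $G$ has a vertex cover of
size~$r$.
\qed
\end{proof}

\emph{Example:} Let $G$ be the triangle on $\{x,y,z\}$. For $r=2$ we add one
undecided voter, so $k=4$, and $\{x,y,a_1,b_1\}$ is necessarily JR. For $r=1$
we add two, so $k=5$. Four seats must go to $a_1,b_1,a_2,b_2$, and the last
seat cannot represent all three edges.

\begin{corollary}\label{cor:max}
\textsc{MaxJR} is NP-hard for all four models.
\end{corollary}
\begin{proof}
A necessarily JR committee exists iff a committee returned for \textsc{MaxJR}
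is one, and Lemma~\ref{lem:test} tests this in polynomial time.
\qed
\end{proof}

\section{Results for PJR and EJR}

The existence problems for PJR and EJR are shown to be coNP-hard
in~\cite[Theorems~11 and~12]{AKRS24}. Our reduction shows that they are also
NP-hard.

\begin{corollary}\label{cor:ejr}
\textsc{ExistsNecPJR} and \textsc{ExistsNecEJR} are NP-hard for all four
models, under the same restrictions as in Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
Consider a plausible profile of the instance built above. No two voters share
two approved candidates, because $G$ is simple and only voter $j$ can approve
$a_j$ or $b_j$. As $n/k=1$, there is thus no $\ell$-cohesive group with
$\ell\ge2$. For $\ell=1$, the PJR and EJR conditions are both the JR
condition. Hence the three axioms coincide in every plausible profile.
\qed
\end{proof}

\section{Conclusion}

One reduction from Vertex Cover gives the hardness of \textsc{ExistsNecJR} and
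\textsc{MaxJR} in all four uncertainty models. The bound of two profiles
cannot be lowered, since a single profile always admits a JR
committee~\cite{ABC17}. Our argument does not determine the exact complexity
of \textsc{ExistsNecPJR} and \textsc{ExistsNecEJR}, which would be a natural
next step.

\end{document}
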